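# A Universal Sketch for Deterministically Estimating Data Stream Frequencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic algorithms that read arbitrary insertions and deletions to a frequency vector $f\in\mathbb Z^n$ and return $\hat f$ with $\|\hat f-f\|_\infty\le\Phi(f)$. Ganguly determined the space needed when $\Phi=\epsilon\|\cdot\|_p$. We determine it, up to a factor $O(\log^2 n)$, for every continuous, homogeneous $\Phi$ that is monotone in the sorted absolute frequencies. Convexity is not assumed. Space is measured in words of $\log m$ bits as the stream size $m$ grows, and computing the output is not charged.

The upper bound comes from one linear sketch. With $O(k\log^2 n/\log k)$ counters, it meets every such guarantee that any deterministic $k$-word algorithm can meet, with no loss of accuracy. Only its output function depends on $\Phi$. For $k\ge n^{\Omega(1)}$, the optimal size of such a universal summary is $\Theta(\min\{n,k\log n\})$. In the same range, a single *estimate* that meets all the $k$-word guarantees $\epsilon\|f\|_X$, with $X$ a normalized symmetric norm and $\epsilon\le1/2$, costs $\Theta(\min\{n,k^{3/2}\})$ words.

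## 1 Introduction

A general data stream over $[n]=\{1,\dots,n\}$ is a sequence $\sigma$ of insertions and deletions. Its frequency vector $f=f(\sigma)$ records the net count of each item. The problem $\mathrm{ApproxFreq}_p(\epsilon)$ asks for all the frequencies, each within $\epsilon\|f\|_p$.

Ganguly [7] showed that for $\epsilon\le 1/8$ its deterministic space complexity is $\tilde\Theta(\min\{n,n^{2-2/p}/\epsilon^2\})$. His algorithm is essentially independent of $p$. With $\tilde O(k)$ counters it has error $\|f\|_1/\sqrt k$, and Hölder's inequality turns this into the optimal guarantee for every $p$. We ask whether this is an accident of the $\ell_p$ norms. *Is there a best deterministic frequency summary, whatever the measure of skew in which its error is expressed?*

Let $x^*$ be the nonincreasing rearrangement of $(|x_1|,\dots,|x_n|)$. Write $x\preceq y$ if $x^*_j\le y^*_j$ for all $j$. A *gauge* is a continuous function $\Phi:\mathbb R^n\to[0,\infty)$ such that
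$$\Phi(\alpha x)=\alpha\Phi(x)\ \text{ for }\alpha\ge0,\qquad \Phi(x)\le\Phi(y)\ \text{ for }x\preceq y .$$
The problem $\mathrm{ApproxFreq}(\Phi)$ is to return $\hat f$ with $\|\hat f-f\|_\infty\le\Phi(f)$ on every stream. Gauges include the $\ell_p$ norms and quasi-norms, their tail versions, Zipf-type bounds such as $\max_j j^\alpha f^*_j$, and minima of these.

A *norm gauge* is a gauge $\epsilon\|\cdot\|_X$, where $0<\epsilon\le1/2$ and $X$ is a norm with $\|e_1\|_X=1$ that is invariant under permutations and sign changes.

Let $W(\Phi)$ be the least number of words used by a deterministic algorithm for $\mathrm{ApproxFreq}(\Phi)$, in the model of Section 2.

**Review of algorithms and bounds.** The CR-precis structure [8] solves the case $p=1$ in $\tilde O(\epsilon^{-2})$ words, and $\Omega(\epsilon^{-2})$ are necessary [6]. Nelson, Nguyen and Woodruff [16] improved the logarithmic factors using incoherent matrices. They also obtained an error bound in terms of the $\ell_1$ norm of the tail. Li and Nakos [14] gave sublinear decoding time, and Kamath, Price and Woodruff [13] treated insertion-only streams and short streams. These results concern $\ell_p$ norms and their tails.

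For linear sketches the problem is one of Gelfand widths in $\ell_\infty$. Hinrichs and Michels [10] computed widths for pairs of symmetric spaces under interpolation assumptions. The sharp results of [5] concern $\ell_p$ balls with $p\le1$ and error in $\ell_q$ with $p<q\le2$. Sketches that serve a whole family of norms are known for randomized norm estimation [2, 3]. We know of no earlier characterization for arbitrary gauges, and of no earlier universality theorem for deterministic frequency estimation.

**Contributions.** Assume $n\ge4$. For real $k\ge2$ put $\lambda(k)=\lceil2\log n/\log k\rceil$, which is bounded when $k\ge n^{\delta}$ for a fixed $\delta>0$. For an integer $k\in[n]$ define
$$E_k(f)=\min_{s\in[k]}\ \frac1{\sqrt s}\sum_{s<j\le sn/k}f^*_j .$$
This quantity is nonincreasing in $k$, and $E_n=0$. Let $k_\Phi$ be the least integer $k\in[2,n]$ such that
$$\min\{\|x-y\|_\infty,\ E_k(x-y)\}\le\Phi(x)+\Phi(y)\qquad\text{for all }x,y\in\mathbb R^n. \tag{1}$$

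**Theorem 1.** *For every gauge $\Phi$, we have $W(\Phi)=\Omega(k_\Phi)$ and $W(\Phi)=O(\lambda(k_\Phi)\,k_\Phi\log n)$, with absolute constants.*

The sketch behind the upper bound does not depend on $\Phi$. This answers our question.

**Theorem 2.** *For each integer $2\le k\le n$ there is a $0/1$ matrix $S$ with $O(\min\{n,\lambda(k)k\log n\})$ rows and the following property. For every gauge $\Phi$ with $W(\Phi)\le k$, some function of $Sf$ solves $\mathrm{ApproxFreq}(\Phi)$.*

*For fixed $\delta>0$ and $k\ge n^\delta$, every deterministic summary with this property uses $\Omega(\min\{n,k\log n\})$ words, even if it serves only norm gauges.*

For a single norm there is a closed formula, which is tight up to a constant in the polynomial range.

**Theorem 3.** *Let $\Phi=\epsilon\|\cdot\|_X$ be a norm gauge. Put $b=\max_{\|x\|_2=1}\|x\|_X$ and $\kappa=n/(1+\epsilon^2b^2)$. Then*
$$\kappa/12\le W(\Phi)\le O(\lambda(\kappa)^2\kappa).$$
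*The upper bound is attained by a linear estimate.*

Taking $b=\max\{1,n^{1/p-1/2}\}$ recovers the bounds of [7]. For other norms, the reduction to $\ell_1$ can be far from optimal. If $\|f\|_X$ is the sum of the $\sqrt n$ largest absolute frequencies and $\epsilon=1/2$, that reduction uses $\Omega(n)$ words, whereas $W=\Theta(\sqrt n)$.

For the $\ell_p$ norms, even the output can be chosen independently of $p$. In general this has a polynomial cost.

**Theorem 4.** *Fix $\delta>0$ and let $n^\delta\le k\le n$. The deterministic space needed to return one vector $\hat f$ that satisfies $\|\hat f-f\|_\infty\le\Phi(f)$ for all norm gauges with $W(\Phi)\le k$ is $\Theta(\min\{n,k^{3/2}\})$ words. Two norm gauges suffice for the lower bound.*

The main step is Lemma 3. The trace argument of [7] finds a kernel vector with one large coordinate and a remainder of small Euclidean norm. A nonconvex gauge requires control of every sorted coordinate of the remainder, and Lemma 3 provides it. We make no claim about the running time of the output functions in Theorems 1 and 2.

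**Organization.** Section 2 fixes the model. Section 3 proves the lower bounds. Section 4 proves the upper bounds and works out two examples. The passage from automata to subspaces is proved in the Appendix.

## 2 Review: Stream Automaton

We use the model of [6, 7]. A stream is a sequence of updates $\pm e_i$ whose sum is $f(\sigma)$. Its size $|\sigma|$ is the maximum of $\|f(\sigma')\|_\infty$ over sub-sequences $\sigma'$. We use only that $|\sigma|$ lies between $\|f(\sigma)\|_\infty$ and the length of $\sigma$.

A *summary* consists of a set of configurations, an initial configuration $o$, and a deterministic transition function $\oplus$. A *stream automaton* is a summary together with an output function $\psi$. On the stream $\sigma$ it returns $\psi(o\oplus\sigma)$. A summary *supports* $\Phi$ if some output function makes it correct for $\mathrm{ApproxFreq}(\Phi)$ on all streams.

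Let $C_m$ be the set of configurations reached by streams of size at most $m$. For an integer $k\ge1$, the summary *uses $k$ words* if
$$\log|C_m|\le(k+o(1))\log m\qquad(m\to\infty,\ n\text{ fixed}).$$
The left side is the communication function of [7], which bounds the work space from below. Maintaining $Sf$ for an integer matrix $S$ with $k$ rows uses $k$ words. In particular, storing $f$ uses $n$ words.

For real $t>0$ let
$$T_t(x)=\max\Big\{\sum_j u_j|x_j| : 0\le u_j\le1,\ \sum_j u_j\le t\Big\}.$$
For integer $t\le n$ this equals $x_1^*+\dots+x_t^*$. As $t$ grows, $T_t(x)$ is nondecreasing and $T_t(x)/t$ is nonincreasing.

We need two published results.

**Forster's theorem [4].** *Let $v_1,\dots,v_n\in\mathbb R^k$, where $n\ge k$ and every $k$ of the vectors are linearly independent. There is an invertible matrix $L$ such that the unit vectors $a_j=Lv_j/\|Lv_j\|_2$ satisfy $\sum_j a_ja_j^T=(n/k)I$.*

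**Hardy's inequality [9].** *For every $x\in\mathbb R^n$, $\ \sum_{t=1}^n(T_t(x)/t)^2\le4\|x\|_2^2$.*

We also use a standard fact about polytopes. If a box is cut by $k$ linear equations, then at each vertex at most $k$ coordinates lie strictly between their bounds.

## 3 Lower bounds for ApproxFreq(Φ)

The first lemma replaces a summary by a subspace. It is a variant of the reductions in [6, 7, 11, 15]. We need one subspace that works for all output functions, so the Appendix gives a full proof.

**Lemma 1.** *For every summary that uses $k$ words there is a subspace $M\subseteq\mathbb R^n$ of codimension at most $3k$ such that every gauge $\Phi$ supported by the summary satisfies*
$$\|x-y\|_\infty\le\Phi(x)+\Phi(y)\qquad\text{whenever }x-y\in M. \tag{2}$$

The next lemma is the trace argument of [7]. For $p=1$, the resulting bound goes back to Gluskin (see [16]).

**Lemma 2.** *Let $\gamma>0$. Suppose that every vector of the form $e_i+r$ with $r_i=0$ in a subspace $M$ has $\|r\|_2^2\ge\gamma$. Then*
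$$\operatorname{codim}M\ge\frac{n\gamma}{1+\gamma}\ge\frac n2\min\{1,\gamma\}.$$

*Proof.* We may assume $M\neq\{0\}$. Let $P$ be the orthogonal projection onto $M$. Its trace is $\dim M$, so some $i$ has $P_{ii}\ge\dim M/n$. The vector $Pe_i/P_{ii}$ has $i$th coordinate 1 and squared norm $1/P_{ii}$. Hence $1+\gamma\le n/\dim M$. ∎

**Lemma 3.** *Let $\Gamma=2^{16}$, and let $k\ge1$ be an integer with $\Gamma k\le n$. Let $M$ be a subspace of codimension at most $k$. For every $w\in\mathbb R^n$ there is $z\in M$ with*
$$z\preceq w\qquad\text{and}\qquad\|z\|_\infty\ge\min\{\|w\|_\infty,\ E_{\Gamma k}(w)\}.$$

The proof cancels one column of a matrix with kernel $M$ by a combination of the other columns. Each entry of $w$ acts as a slot that can hold one coefficient. We put prices on the slots so that a cheapest approximate cancellation leaves a slot free at every scale. The energy decrement is the usual one from greedy approximation [12], and the prices enforce the constraint $z\preceq w$.

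*Proof.* If the minimum is zero, take $z=0$. Otherwise rescale and rearrange so that $w=w^*$ and the minimum is 1. Put $\rho=n/k$.

*Step 1: normalization.* By shrinking $M$, assume that its codimension is exactly $k$. The set $\{z:z\preceq w,\ \|z\|_\infty\ge1\}$ is compact, so the subspaces that meet it form a closed subset of the Grassmannian. It therefore suffices to treat the dense family of subspaces $M=\{z:\sum_j z_jv_j=0\}$ in which every $k$ of the vectors $v_j\in\mathbb R^k$ are independent.

Take $L$ and $a_j$ from Forster's theorem. Put $\nu_j=\|Lv_j\|_2$, and choose $i$ minimizing $\nu_i$. It suffices to find $c\preceq w$ with $c_i=1$ and $\sum_j c_ja_j=0$. Indeed, $z_j=c_j\nu_i/\nu_j$ then defines a vector of $M$ with $z_i=1$ and $|z_j|\le|c_j|$ for all $j$.

*Step 2: slots.* For $\ell\ge1$, give *slot* $\ell$ the capacity $\omega_\ell=w_{2\ell+1}/12$, where $w_j=0$ for $j>n$. We claim that
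$$\sum_{4s<\ell\le s\rho}\omega_\ell\ge4\sqrt s\qquad\text{for }s=1,\dots,4k. \tag{3}$$
The term of $E_{\Gamma k}(w)$ with index $2^{14}s$ gives
$$\sum_{2^{14}s<j\le s\rho/4}w_j\ge128\sqrt s .$$
For $j$ in this range, $\ell=\lfloor(j-1)/2\rfloor$ lies in $(4s,s\rho]$ and satisfies $w_j\le12\omega_\ell$. Each $\ell$ arises at most twice. Since $128/24>4$, (3) follows.

*Step 3: pools.* Let $h\ge0$ be least with $4^h\ge k$, and put $\theta_r=2^{-r}$. For $1\le r\le h$, call slot $\ell$ *$r$-eligible* if $\omega_\ell\ge\theta_r/\rho$. Define its *$r$-size* to be $\min\{\omega_\ell,\theta_r\}$.

The $r$-eligible slots have total $r$-size at least $3/\theta_r$. To see this, put $s=4^r\le4k$. If $\omega_{4s}\ge\theta_r$, the first $4s$ slots already contribute $4/\theta_r$. Otherwise every slot in (3) has $r$-size $\omega_\ell$, and the ineligible ones contribute at most $s\rho\cdot\theta_r/\rho=1/\theta_r$ to that sum.

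We choose disjoint pools $J_1,\dots,J_h$ in this order. The pool $J_r$ consists of $r$-eligible slots with total $r$-size in $(1/\theta_r,\,2/\theta_r]$. This is possible because the earlier pools have total $r$-size at most $\sum_{r'<r}2/\theta_{r'}<2/\theta_r$, and each slot has $r$-size at most $\theta_r$.

For $\ell\in J_r$, let $u_\ell$ be its $r$-size and let $\theta_ru_\ell$ be its *price*. Then
$$\theta_r/\rho\le u_\ell\le\min\{\omega_\ell,\theta_r\},$$
and every pool has total price greater than 1.

*Step 4: a cheapest placement.* A *placement* assigns some of the indices $j\ne i$ to distinct slots of the pools. It also specifies $x\in\mathbb R^n$, with $|x_j|\le2u_\ell$ if $j$ occupies slot $\ell$, and $x_j=0$ if $j$ is unassigned. Its cost is
$$\Big\|a_i+\sum_j x_ja_j\Big\|_2^2+(\text{total price of the occupied slots}).$$
By compactness, a placement of least cost exists. Fix one, and put $y=a_i+\sum_j x_ja_j$ and $g_j=\langle y,a_j\rangle$. The empty placement costs 1. Hence $|g_j|\le1$ for all $j$, and every pool has a free slot.

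We claim that for $j\ne i$,
$$|g_j|>\theta_h\quad\Longrightarrow\quad|g_j|<2\rho|x_j|. \tag{4}$$
Choose $r\in[h]$ with $\theta_r<|g_j|\le2\theta_r$, and choose a free slot $\ell\in J_r$. Suppose that $|x_j|\le u_\ell$. Move $j$ to slot $\ell$, vacating its old slot if it has one, and replace $x_j$ by $x_j-\operatorname{sgn}(g_j)u_\ell$. The result is a placement, and the cost changes by at most
$$-2u_\ell|g_j|+u_\ell^2+\theta_ru_\ell\le2u_\ell(\theta_r-|g_j|)<0 .$$
This contradicts minimality. So $|x_j|>u_\ell\ge\theta_r/\rho\ge|g_j|/(2\rho)$, which proves (4).

*Step 5: exact cancellation.* Put $c=e_i+x-g/\rho$. Since $\sum_j a_ja_j^T=\rho I$, we have
$$\sum_j c_ja_j=y-y=0,\qquad c_i\ge1-1/\rho\ge1/2 .$$
Let $H=\{j\ne i:|g_j|<2\rho|x_j|\}$, and let $F$ consist of the other indices $j\neq i$.

Each $j\in H$ has $x_j\ne0$. It therefore occupies a slot $\ell$, and $|c_j|\le3|x_j|\le6\omega_\ell$.

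For $j\in F$, (4) gives $|g_j|\le\theta_h\le k^{-1/2}$. Therefore
$$|c_j|\le\frac{3|g_j|}{2\rho}\le\zeta,\qquad\text{where }\zeta=\frac{2\sqrt k}{n}.$$

*Step 6: packing the small coefficients.* We fit $F$ into a second copy of the slots. For integers $1\le t\le n/(2k)$, let group $t$ consist of the $2k$ slots in $(2k(t-1),2kt]$, and put $\eta_t=6\omega_{2kt}$. By monotonicity and (3) with $s=k$,
$$\sum_t2k\eta_t\ge6\sum_{2k<\ell\le n}\omega_\ell\ge24\sqrt k .$$
It follows that
$$\sum_tk\lfloor\eta_t/\zeta\rfloor\ge 12\sqrt k/\zeta-n/2\ge n .$$
So we can partition $F$ into sets $F_t$ with $|F_t|\le k\lfloor\eta_t/\zeta\rfloor$. If $F_t$ is nonempty, then $\eta_t\ge\zeta$ and $\sum_{j\in F_t}|c_j|\le k\eta_t$. The polytope
$$\Big\{\xi\in[0,\eta_t]^{F_t}:\ \sum_{j\in F_t}\xi_j\operatorname{sgn}(c_j)a_j=\sum_{j\in F_t}c_ja_j\Big\}$$
then contains the point $(|c_j|)_{j\in F_t}$. Take a vertex that minimizes $\sum_j\xi_j$. At most $k$ of its coordinates equal $\eta_t$, and at most $k$ lie strictly between 0 and $\eta_t$.

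Replace $c_j$ by $\xi_j\operatorname{sgn}(c_j)$ on $F_t$. This preserves $\sum_j c_ja_j=0$. At most $2k$ entries on $F_t$ remain nonzero. Assign them to distinct slots $\ell$ of group $t$, so that again $|c_j|\le6\omega_\ell$.

Finally, divide $c$ by $c_i$. An entry assigned to slot $\ell$ now has absolute value at most $12\omega_\ell=w_{2\ell+1}\le w_{2\ell}$. Match index $i$ with $w_1\ge1$. Match an index of $H$ in slot $\ell$ with $w_{2\ell}$, and an index of $F$ in slot $\ell$ with $w_{2\ell+1}$. This matching is injective and covers the support of $c$, so $c\preceq w$. ∎

*Proof (of Theorem 1, lower bound).* Suppose that a $k$-word summary supports $\Phi$. We show that
$$k_\Phi\le K:=3\Gamma k. \tag{5}$$
We may assume $K\le n$. Take $M$ from Lemma 1, and let $x,y\in\mathbb R^n$. Lemma 3 gives $z\in M$ with $z\preceq x-y$ and
$$\|z\|_\infty\ge\min\{\|x-y\|_\infty,E_K(x-y)\}.$$
We can write $z=D(x-y)$, where $D$ permutes the coordinates and multiplies them by numbers in $[-1,1]$. By (2) and monotonicity,
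$$\|z\|_\infty\le\Phi(Dx)+\Phi(Dy)\le\Phi(x)+\Phi(y).$$
Thus (1) holds at $K$. ∎

*Proof (of Theorem 3, lower bound).* Take $M$ from Lemma 1. If $e_i+r\in M$ and $r_i=0$, then (2) with $y=0$ gives $1\le\epsilon+\epsilon b\|r\|_2$. So Lemma 2 applies with $\gamma=1/(4\epsilon^2b^2)$, and
$$3W(\Phi)\ge \frac{n}{1+4\epsilon^2b^2}\ge\frac\kappa4 .\qquad∎$$

*Proof (of Theorems 2 and 4, lower bounds).* Put $k_0=k/(8\lceil4/\delta\rceil^2)$. We may take $n$ large enough that $k_0\ge\max\{16,n^{\delta/2}\}$. Put $t_0=4n/k_0$, and for $t_0\le t\le n$ define
$$Y_t(x)=\max\Big\{\tfrac12\|x\|_\infty,\ \sqrt{\tfrac{n}{k_0t}}\;T_t(x)\Big\}.$$
This is a norm gauge with $\epsilon=1/2$. The direct construction in Lemma 4 below gives $W(Y_t)\le8\lambda(k_0)^2k_0\le k$.

For Theorem 2, suppose that one summary supports every $Y_t$. Take $M$ from Lemma 1, and let $z=e_i+r\in M$ with $r_i=0$. From $1\le\|z\|_\infty\le Y_t(z)$ we get $T_t(z)\ge\sqrt{k_0t/n}\ge2$. Hence
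$$T_t(r)\ge T_t(z)-1\ge\tfrac12\sqrt{k_0t/n}.$$
By Hardy's inequality,
$$4\|r\|_2^2\ge\frac{k_0}{4n}\sum_{t=\lceil t_0\rceil}^n\frac1t\ge\frac{k_0}{4n}\ln\frac{k_0}5 .$$
Lemma 2 now gives $\operatorname{codim}M=\Omega(\min\{n,k\log n\})$.

For Theorem 4, suppose that one output satisfies both $Y_{t_0}$ and $Y_n$. The summary then supports the gauge $\min\{Y_{t_0},Y_n\}$. Take its subspace $M$, and again let $z=e_i+r\in M$ with $r_i=0$.

Put $\mu=k_0/(8n)<1$. Write $z=x-y$, where $x$ keeps the entries of $z$ of absolute value greater than $\mu$ and is zero elsewhere. Then $Y_{t_0}(y)\le t_0\mu/2=1/4$, so (2) gives
$$1\le\|x\|_\infty=\|z\|_\infty\le\tfrac14+\max\big\{\tfrac12\|x\|_\infty,\ \|x\|_1/\sqrt{k_0}\big\}.$$
This forces $\|x\|_1\ge\frac34\sqrt{k_0}$. On the other hand, $\|x\|_1\le1+\|r\|_2^2/\mu$. Hence
$$\|r\|_2^2\ge\frac{\mu\sqrt{k_0}}2=\frac{k_0^{3/2}}{16n},$$
and Lemma 2 gives $\operatorname{codim}M=\Omega(\min\{n,k^{3/2}\})$. ∎

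## 4 Upper Bounds

Our building block is the Reed–Solomon form of CR-precis [8, 16]. We allow the number of tables and their width to vary while their product stays fixed.

**Lemma 4.** *For real $K\ge2$ and $n/K\le t\le n$, there is a $0/1$ sketch with at most $8\lambda(K)^2K$ rows, and an estimate linear in the sketch, such that*
$$\|\hat f-f\|_\infty\le\sqrt{\frac n{Kt}}\;T_t(f)\qquad\text{for all }f\in\mathbb R^n .$$

*Proof.* Put $\lambda=\lambda(K)$ and $u=\sqrt{n/(Kt)}\in[K^{-1/2},1]$. Let $d=\lceil\lambda/u\rceil\le2\lambda/u$, and choose a prime $q\in[2\lambda Ku,4\lambda Ku]$. Then $q\ge d$ and $q^\lambda\ge K^{\lambda/2}\ge n$.

Associate with item $i$ the polynomial $P_i$ over $\mathbb F_q$ of degree less than $\lambda$ whose coefficients are the base-$q$ digits of $i-1$. The least significant digit is the constant term. Fix $d$ points of $\mathbb F_q$. For each such point $a$ and each $v\in\mathbb F_q$, keep the counter $\sum_{i:P_i(a)=v}f_i$. There are $dq\le8\lambda^2K$ counters.

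Let $\hat f_i$ be the average of the $d$ counters containing $i$. Then
$$\hat f_i-f_i=\sum_{j\ne i}p_{ij}f_j,$$
where $p_{ij}$ is the fraction of the $d$ points at which $P_i$ and $P_j$ agree. Thus $0\le p_{ij}\le\lambda/d\le u$.

Polynomials that differ only in the constant term never agree, so a counter contains at most $\lceil n/q\rceil$ items. Hence $\sum_{j\ne i}p_{ij}\le n/q\le n/(Ku)=ut$. The error is therefore at most $uT_t(f)$. ∎

The universal sketch combines $O(\log K)$ of these blocks with one expander. The expander argument is that of Berinde et al. [1]. Bounding the cell sizes localizes it, so that one expander removes the $s$ largest entries at all scales $s$.

**Lemma 5.** *For each integer $2\le K\le n/2$ there is a $0/1$ matrix $S_K$ with $O(\lambda(K)K\log n)$ rows such that every real $z$ with $S_Kz=0$ satisfies $\|z\|_\infty\le E_K(z)$.*

*Proof.* The first part of $S_K$ consists of the sketches of Lemma 4 with parameter $36K$, for all $t'\in\{n,n/2,n/4,\dots\}$ with $t'\ge n/(36K)$. It has $O(\lambda(K)^2K\log K)=O(\lambda(K)K\log n)$ rows.

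Every $t\in[n/(36K),n]$ has such a $t'$ in $[t,2t)$, and then $T_{t'}/\sqrt{t'}\le\sqrt2\,T_t/\sqrt t$. The estimates vanish on the kernel. So a kernel vector $z$ satisfies
$$\|z\|_\infty\le\sqrt{\frac n{18Kt}}\;T_t(z)\qquad\text{for }n/(36K)\le t\le n. \tag{6}$$

For the second part, take $D=\lceil\log_2n\rceil+2$ independent uniformly random maps $[n]\to[256K]$, viewed as partitions into cells. List a set $I$ of $s\le K$ items in some order. A *repeat* is a pair consisting of an item of $I$ and a partition in which that item shares its cell with an earlier item of $I$. The number of repeats does not depend on the order.

Expose the $Ds$ values one at a time. Each is a repeat with conditional probability at most $1/256$. So the probability of more than $Ds/4$ repeats is at most $2^{Ds}256^{-Ds/4}=2^{-Ds}$. Since $\sum_{s\ge1}n^s2^{-Ds}<1$, we can fix the maps so that every set of $s\le K$ items has at most $Ds/4$ repeats.

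Split each cell into as few pieces of size at most $B=\lfloor n/K\rfloor$ as possible. This creates no repeats, and leaves at most $256K+n/B\le258K$ cells in each partition. Add to $S_K$ the indicator row of every cell.

Let $S_Kz=0$ and $s\in[K]$. Let $I$ list the positions of the $s$ largest absolute entries of $z$, in decreasing order. Every prefix of length $\ell$ has at most $D\ell/4$ repeats. Summation by parts shows that the sum of $|z_j|$ over the repeats is at most $\frac D4T_s(z)$. The sum over the other pairs is therefore at least $\frac{3D}4T_s(z)$.

The entries of $z$ in each cell sum to zero. In a cell that meets $I$, the absolute value of the first entry from $I$ is thus at most the sum of the absolute values of the other entries. Adding over these cells gives
$$\frac D2\,T_s(z)\le\sum_{j\notin I}d_j|z_j|,$$
where $d_j$ counts the cells that contain $j$ and meet $I$. We have $d_j\le D$ and $\sum_{j\notin I}d_j\le Ds(B-1)$. Hence
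$$T_s(z)\le2\sum_{s<j\le sB}z_j^* .$$
Take $t=\lfloor sn/K\rfloor$, so that $t\ge sB$ and $t\ge sn/(2K)$. Then $T_t(z)\le3\sum_{s<j\le t}z_j^*$, and (6) yields
$$\|z\|_\infty\le\frac{T_t(z)}{3\sqrt s}\le\frac1{\sqrt s}\sum_{s<j\le sn/K}z_j^* .$$
This holds for every $s\in[K]$. ∎

*Proof (of Theorems 1 and 2, upper bounds).* We show that $S_K$ supports every gauge $\Phi$ with $k_\Phi\le K$. If $S_Kf=S_Kg$, then Lemma 5 and (1) give
$$\|f-g\|_\infty\le\Phi(f)+\Phi(g).$$
Use the envelope estimate familiar from optimal recovery,
$$\hat f_i=\sup\{g_i-\Phi(g):S_Kg=S_Kf\}.$$
It depends only on $S_Kf$. The choice $g=f$ shows that $\hat f_i\ge f_i-\Phi(f)$. The preceding inequality shows that $\hat f_i\le f_i+\Phi(f)$.

For Theorem 1, take $K=k_\Phi$. For Theorem 2, take $K=3\Gamma k$ and use (5). In either case, if $K>n/2$ or $S_K$ has more than $n$ rows, use the identity matrix instead. ∎

For a single norm, the scales can share one budget.

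**Lemma 6.** *Let $\epsilon\|\cdot\|_X$ be a norm gauge, let $b$ be as in Theorem 3, and put $K_0=n/(\epsilon b)^2$. Then $K_0\ge4$, and there are $O(\log K_0)$ triples of positive reals $(\alpha_j,K_j,t_j)$ with*
$$\sum_j\alpha_j=1,\qquad\sum_jK_j\le384K_0,\qquad n/K_j\le t_j\le n,$$
*such that*
$$\sum_j\alpha_j\sqrt{\frac n{K_jt_j}}\;T_{t_j}(f)\le\epsilon\|f\|_X\qquad\text{for all }f. \tag{7}$$

*Proof.* By duality and symmetry, the unit ball of the dual norm contains a vector $v=v^*$ with $\|v\|_2=b$. It satisfies $\sum_\ell v_\ell f^*_\ell\le\|f\|_X$ for all $f$. In particular $v_1\le1$, so $b\le\sqrt n$ and $K_0\ge4$.

For $j\ge0$ put $t_j=|\{\ell:v_\ell\ge2^{-j}\}|$ and $\beta_j=4^{-j}t_j$, and let $T_0=0$. Summing a geometric series for each $\ell$ gives
$$\frac{b^2}3\le\sum_j\beta_j\le\frac{4b^2}3,\qquad\sum_j2^{-j}T_{t_j}(f)\le2\|f\|_X .$$
Keep only the indices with $\beta_j\ge2^{-j}b^2/12$. They satisfy $2^j\le12n/b^2\le3K_0$, so there are $O(\log K_0)$ of them. The discarded $\beta_j$ sum to at most $b^2/6$. So the sum $\beta$ of the retained ones lies in $[b^2/6,\,4b^2/3]$.

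For each retained $j$, set
$$\alpha_j=\frac{\beta_j}\beta\ge\frac{2^{-j}}{16},\qquad u_j=\frac{\epsilon2^{-j}}{8\alpha_j}\le1,\qquad K_j=\frac n{t_ju_j^2}.$$
Then $t_j\ge n/K_j$ and $K_j=64n\alpha_j/(\epsilon^2\beta)\le384\alpha_jK_0$. The left side of (7) equals $\frac\epsilon8\sum_j2^{-j}T_{t_j}(f)$, summed over the retained $j$. This is at most $\epsilon\|f\|_X$. ∎

*Proof (of Theorem 3, upper bound).* Note that $\kappa\ge n/(1+n/4)\ge2$. If $\epsilon b\le1$, store $f$, using $n\le2\kappa$ words.

Otherwise $\kappa\le K_0\le2\kappa$. For each triple of Lemma 6, apply Lemma 4 with parameters $\max\{K_j,\sqrt{K_0}\}$ and $t_j$. Average the estimates with weights $\alpha_j$. By (7), the error is at most $\epsilon\|f\|_X$. Since $\lambda(\sqrt{K_0})\le2\lambda(\kappa)$, the number of rows is
$$O\big(\lambda(\kappa)^2(K_0+\sqrt{K_0}\log K_0)\big)=O(\lambda(\kappa)^2\kappa).\qquad∎$$

*Proof (of Theorem 4, upper bound).* Put $K=384\cdot24k$. If $K^{3/2}>n$, store $f$. Otherwise apply Lemma 4 with parameters $K^{3/2}$ and $t_*=n/\sqrt K$. This uses $O(k^{3/2})$ rows and has error at most $T_{t_*}(f)/\sqrt K$. We claim that
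$$\frac{T_{t_*}(f)}{\sqrt K}\le\sqrt{\frac n{Kt}}\;T_t(f)\qquad\text{for }n/K\le t\le n. \tag{8}$$
For $t\ge t_*$, this follows from $T_{t_*}\le T_t$ and $t\le n$. For $t<t_*$, the left side is at most $\frac{t_*}{t\sqrt K}T_t(f)=\frac n{Kt}T_t(f)$, and $n/(Kt)\le1$.

Now let $\epsilon\|\cdot\|_X$ be any norm gauge with $W\le k$. The lower bound of Theorem 3 gives $\kappa\le12k$. Since $k\le n/24$,
$$\epsilon^2b^2\ge\frac n{12k}-1\ge\frac n{24k}.$$
Thus $K_0\le24k$, and every triple of Lemma 6 has $K_j\le K$ and $t_j\ge n/K$. Average (8) over $t=t_j$ with weights $\alpha_j$, and apply (7). The error is at most $\epsilon\|f\|_X$, and the estimate does not depend on $X$ or $\epsilon$. ∎

We finish by evaluating Theorem 1 on two families of gauges that need not be convex. Both computations use the inequality $(x-y)^*_{i+j-1}\le x_i^*+y_j^*$.

**Corollary 1 (any rank–frequency curve).** *Let $w_1\ge\dots\ge w_n>0$ and $\|f\|_w=\max_jf_j^*/w_j$. For $2\le k\le n$, put $\epsilon_k=\min\{w_1,E_k(w)\}$. Error $\epsilon_k\|f\|_w$ is achievable in $O(\lambda(k)k\log n)$ words. Error $\epsilon\|f\|_w$ with $0\le\epsilon<\epsilon_k$ requires $\Omega(k)$ words.*

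*Proof.* If $\epsilon<\epsilon_k$, then (1) fails at $k$ for $x=w$ and $y=0$. So $k_\Phi>k$.

For the upper bound we may assume $4k\le n/2$. Put $A=\|x\|_w+\|y\|_w$, so that $(x-y)^*_j\le Aw_{\lceil j/2\rceil}$. Comparing the term of index $4s$ in $E_{4k}(x-y)$ with the term of index $s$ in $E_k(w)$ gives $E_{4k}(x-y)\le AE_k(w)$. Also $\|x-y\|_\infty\le Aw_1$. Hence (1) holds at $4k$ for the gauge $\epsilon_k\|\cdot\|_w$, and $S_{4k}$ supports it. ∎

**Corollary 2 (heavy items over a bounded tail).** *Let $1\le h<n$, $\epsilon>0$ and $\Phi(f)=\epsilon f^*_{h+1}$. Then*
$$k_\Phi=\Theta\big(\min\{n,\ h+n\sqrt h/\epsilon\}\big).$$

*Proof.* If $2h\le k\le n$, the term $s=2h$ gives
$$E_k(x-y)\le\sqrt{2h}\,(n/k)\,(x^*_{h+1}+y^*_{h+1}).$$
This proves the upper bound.

Conversely, suppose that (1) holds at some $k\le n/2$. Take $y=0$, and let $x$ have $h$ very large entries and all other entries equal to 1. The terms of $E_k(x)$ with $s<h$ are then very large. So some term with $h\le s\le k$ is at most $\epsilon$. That term equals $(\lfloor sn/k\rfloor-s)/\sqrt s\ge n\sqrt h/(3k)$. Hence $k\ge\max\{h,\ n\sqrt h/(3\epsilon)\}$. ∎

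## A Proofs

*Proof (of Lemma 1).* Put $K=3k$. If $K\ge n$, take $M=\{0\}$. Otherwise let $r$ be a large integer, and put
$$R=r\log r,\qquad m=\lceil r^3\log^4r\rceil .$$
Asymptotic notation in this proof refers to $r\to\infty$, with $n$ and the summary fixed. For large $r$ we have $|C_m|\le r^{3k+o(1)}<r^{K+1}$.

*A chain of collisions.* We construct configurations $o_0=o,o_1,o_2,\dots$ and streams $\sigma_t,\tau_t$ of length at most $nr$ such that
$$o_{t-1}\oplus\sigma_t=o_{t-1}\oplus\tau_t=o_t .$$
Put $z_t=f(\sigma_t)-f(\tau_t)$ and $G_t=I+\sum_{j\le t}z_jz_j^T$. Let $U_t$ be the span of the eigenvectors of $G_t$ with eigenvalue at most $R^2+1$. We stop as soon as $\dim U_t\le K$.

Suppose that $\dim U_t>K$ and $(t+1)nr\le m$. Let $B$ be an $n\times(K+1)$ matrix with independent columns in $U_t$. Choose a set $J$ of $K+1$ rows maximizing $|\det B_J|$. The columns of $BB_J^{-1}$ lie in $U_t$ and restrict to the standard basis on $J$. By Cramer's rule, their entries have absolute value at most 1. Consequently, every nonzero integer vector supported on $J$ has a projection onto $U_t$ of length at least $n^{-1/2}$.

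Starting from $o_t$, consider inserting each of the $r^{K+1}$ vectors in $\{0,\dots,r-1\}^J$. All the resulting configurations lie in $C_m$, so two of them coincide. Take the two streams as $\sigma_{t+1}$ and $\tau_{t+1}$. Then $z_{t+1}$ is nonzero, is supported on $J$, and has $\|z_{t+1}\|_\infty<r$. Moreover,
$$\frac{\det G_{t+1}}{\det G_t}=1+z_{t+1}^TG_t^{-1}z_{t+1}\ge1+\frac1{n(R^2+1)} .$$
At every stage reached we have $tnr\le m$, so $\det G_t\le(1+tnr^2)^n\le(1+mr)^n$. Hence $t=O(R^2\log r)$, and $(t+1)nr=O(r^3\log^3r)<m$ for large $r$. The length condition therefore never fails, and the construction stops at some stage $N$. Choose a subspace $M_r\subseteq U_N^\perp$ of codimension exactly $K$ in $\mathbb R^n$.

*Approximating vectors of $M_r$.* Let $Z$ have columns $z_1,\dots,z_N$. The subspace $U_N^\perp$ is invariant under $ZZ^T=G_N-I$, and the eigenvalues there exceed $R^2$.

Let $z\in M_r$ with $\|z\|_2\le1$. The vector $\alpha=RZ^T(ZZ^T)^{+}z$, where $^+$ denotes the pseudoinverse, satisfies $Z\alpha=Rz$ and $\|\alpha\|_2\le1$. So the polytope $\{\alpha\in[-1,1]^N:Z\alpha=Rz\}$ is nonempty. Take a vertex, and set its at most $n$ coordinates in $(-1,1)$ to zero. This gives $\alpha'\in\{-1,0,1\}^N$ with
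$$\|Z\alpha'-Rz\|_\infty\le nr=o(R).$$
Build two streams stage by stage. At stage $t$ use the pair $(\sigma_t,\tau_t)$, $(\tau_t,\sigma_t)$ or $(\sigma_t,\sigma_t)$, according as $\alpha'_t$ is $1$, $-1$ or $0$. Both streams lead from $o$ to $o_N$, and their frequency vectors differ by $Z\alpha'$.

*Passing to the limit.* Along a subsequence of $r$, the subspaces $M_r$ converge to a subspace $M$ of codimension $K$. No output function has been used so far.

Let $\Phi$ be a supported gauge and let $x-y\in M$. By homogeneity, assume $\|x-y\|_2\le1$. Build the two streams above for the orthogonal projection $z$ of $x-y$ onto $M_r$. This projection tends to $x-y$ along the subsequence.

Append to both streams a common suffix that brings the first frequency vector to $\lfloor Rx\rfloor$. The two frequency vectors are then $f=Rx+o(R)$ and $g=Ry+o(R)$. They receive the same output, so
$$\|f-g\|_\infty\le\Phi(f)+\Phi(g).$$
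Divide by $R$ and let $r\to\infty$ along the subsequence. Continuity of $\Phi$ gives (2). ∎
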